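# Uncertain Constrained *k*-Means with Recourse: Approximation Schemes and an All-or-Nothing Theorem for Cluster-wise Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study constrained $k$-means for random points when the centers are chosen first and the cheapest feasible assignment is made after the locations are revealed. The expected cost can then be decided by exponentially rare events. First, for independent, finitely supported points and constraints with a partition algorithm, we show that a polynomial-factor estimator of certain violation probabilities yields a $(1+\epsilon)$-approximation. For capacitated, $r$-gather and chromatic constraints, the number of arithmetic operations is nearly linear for fixed $k$ and $\epsilon$. Second, we prove a converse for classes of cluster-wise constraints that allow empty and unconstrained clusters and have polynomial partition algorithms. Such a class either has an approximation scheme for every fixed $k$, or has no polynomial approximation ratio for some fixed $k$. Capacities with small integer demands admit no polynomial ratio for $k=4$ unless NP ⊆ BPP. Finally, a partition algorithm alone suffices for log-concave points, and for symmetric constraints with $k=2$. The latter statement fails for $k=3$ unless NP ⊆ BPP.

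**Keywords:** uncertain constrained $k$-means; recourse; approximation schemes; rare events

## 1. Introduction

The $k$-means problem asks for $k$ centers in $\mathbb R^d$ and an assignment of $n$ points to them with the least sum of squared distances. Applications often restrict the assignment. Clusters may have capacities or minimum sizes ($r$-gather clustering), may contain each color only once (chromatic clustering), or may have to mix colors in given proportions ($l$-diversity and fair clustering).

Ding and Xu [2] handled such constraints in one framework. They generate a list of candidate centers and test each candidate with a *partition algorithm*, which finds the cheapest feasible assignment to given centers. Bhattacharya, Jaiswal and Kumar [3] reduced the list size to $(k/\epsilon)^{O(k/\epsilon)}$; see also [4,5]. Conditional lower bounds [6,7] indicate that the exponent $k/\epsilon$ is nearly optimal even without constraints.

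Lu, Tang, Xing and Tang [1] extended the framework to random points. Their partition is fixed before the locations are seen. Since $\mathbb E\|X-c\|^2=\|\mathbb EX-c\|^2+\mathbb E\|X-\mathbb EX\|^2$, their objective is the deterministic objective on the means plus a constant. In the other standard model of uncertain clustering [8], points are assigned after they are seen. Without constraints, linearity of expectation makes this a weighted deterministic problem. With constraints, the assignment of each point depends on all the others. We call this the problem *with recourse*.

Testing a candidate now becomes the main difficulty. Let each point be independently at $0$ with probability $0.4$ and otherwise at $1$, and take three clusters of capacity $0.9n$. The centers $(0,0,1)$ and $(0,1,1)$ both cost zero outside an event of exponentially small probability, yet their expected costs differ by an exponential factor. Comparing costs on polynomially many random scenarios does not separate them. Neither does imposing the capacities in expectation.

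Sampling theorems for two-stage optimization [12,13] need a bound on the inflation of second-stage costs, and statistical bounds for constrained $k$-means [14] have additive error. The schemes for stochastic $k$-center [9,10] have no assignment constraints. The closest technique is that of Huang and Li [11], who use hierarchical partitions and conditioning to estimate the expected values of several problems on stochastic points. To our knowledge, no multiplicative approximation scheme was known for constrained $k$-means with recourse on independent points.

We prove the following results. All algorithms are randomized and satisfy the constraints exactly. Except in item 5, the points are independent and finitely supported, with $N$ possible locations in total.

1. A partition algorithm and a polynomial-factor estimator of *violation probabilities* give a $(1+\epsilon)$-approximation (Theorem 1). For fixed $k$, this covers $l$-diversity and proportional fairness with any number of disjoint colors (Corollary 1).
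2. Capacitated, $r$-gather and chromatic constraints need only $(k/\epsilon)^{O(k/\epsilon)}(Nd+n\log^3 n)$ arithmetic operations (Theorem 2).
3. For classes of cluster-wise constraints that allow empty and unconstrained clusters and have polynomial partition algorithms, the estimator is also necessary. A polynomial ratio on the line for every fixed $k$ therefore implies a scheme in all dimensions for every fixed $k$ (Theorem 5).
4. For $k=2$ and symmetric constraints, a partition algorithm suffices, although the optimal *value* can be NP-hard to approximate within any factor. For $k=3$, it does not suffice for any polynomial ratio unless NP ⊆ BPP. The same hardness holds for four equal capacities and unary demands (Theorems 3 and 6).
5. For log-concave points with arbitrary dependence, a partition algorithm and sample access suffice for every constraint (Theorem 4).

The authors of [1] propose to approach $k$-means through schemes for 2-means. Item 4 shows that, with recourse, there is a complexity barrier between the two.

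Section 2 gives definitions and basic lemmas. Section 3 outlines the method, Section 4 states the algorithm, and Section 5 analyzes it and its variants. Section 6 proves the converse and the hardness results, and Section 7 concludes.

## 2. Preliminaries

Throughout, $k\ge2$, $\epsilon\in(0,1]$, $\eta=\epsilon/10$ and $[k]=\{1,\dots,k\}$. We will use

$$\frac{(1+\eta)^3}{(1-\eta)^2}\le 1+\epsilon. \tag{1}$$

**Definition 1** (Uncertain constrained $k$-means with recourse). *Let $X=(X_1,\dots,X_n)$ be random points in $\mathbb R^d$, and let $\mathbb L\subseteq[k]^n$ be a nonempty set of feasible assignments. For a realization $x$ and centers $C=(c_1,\dots,c_k)$, not necessarily distinct, put*

$$\operatorname{cost}(x,C)=\min_{\pi\in\mathbb L}\sum_{i=1}^n\|x_i-c_{\pi_i}\|^2,\qquad F(C)=\mathbb E\operatorname{cost}(X,C),\qquad OPT=\inf_C F(C).$$

*A $\rho$-approximation returns $C$ with $F(C)\le\rho\cdot OPT$ with probability at least $2/3$. A partition algorithm returns a minimizing $\pi$ for given $x$ and $C$.*

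An instance is *discrete* if the points are independent and each is given by a finite list of rational locations and probabilities. Then $N$ is the total length of these lists and $|I|$ is the input length. The constraint $\mathbb L$ is *symmetric* if it is closed under renaming the clusters.

**Definition 2.** *For a map $h:[k]\to[k]$, let $h(\mathbb L)=\{(h(\pi_1),\dots,h(\pi_n)):\pi\in\mathbb L\}$. Given independent $Y_1,\dots,Y_n\in h([k])$ with rational laws, the violation probability is $p=\Pr[Y\notin h(\mathbb L)]$. A $\rho$-estimator for $\mathbb L$ takes $h$ and these laws and returns a number in $[p/\rho,\rho p]$ with probability at least $2/3$.*

Thus $h$ merges some clusters, and a violation means that the merged clusters cannot be split feasibly. One call to the partition algorithm decides whether $y\in h(\mathbb L)$: place point $i$ at $y_i$ and center $j$ at $h(j)$ on a line, and test whether the cost is zero.

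**Definition 3.** *Given $x$ and $C$, let $\sigma_i$ be the least index of a center nearest to $x_i$. Put $\tilde x_i=c_{\sigma_i}$ and $U(x,C)=\sum_i\|x_i-\tilde x_i\|^2$.*

We omit the arguments of $U$, and the argument $C$ of cost, when they are clear.

**Lemma 1.** *The function $\sqrt{\operatorname{cost}(\cdot,C)}$ is 1-Lipschitz on $\mathbb R^{nd}$. Moreover,*

$$U\le\operatorname{cost}(x),\qquad \operatorname{cost}(\tilde x)\le4\operatorname{cost}(x),\qquad \operatorname{cost}(x)\le2U+2\operatorname{cost}(\tilde x).$$

**Proof.** The function is the distance to the finite set $\{(c_{\pi_1},\dots,c_{\pi_n}):\pi\in\mathbb L\}$. The first inequality holds because $U$ is the unconstrained minimum. The other two follow from $\|x-\tilde x\|^2=U$. □

For a function $R\ge0$ with $\mathbb ER>0$, *sampling in proportion to $R$* means drawing $x$ with probability $R(x)\Pr[X=x]/\mathbb ER$. For $R=U$ this is easy. Choose a pair $(i,s)$ with probability proportional to $\Pr[X_i=s]\operatorname{dist}(s,C)^2$, and draw $X$ conditioned on $X_i=s$.

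The next lemma is the standard median-of-means bound.

**Lemma 2.** *If $\mathbb ES^2\le\kappa B^2$ with $\kappa\ge1$, then $O(\kappa\eta^{-2}\log(2/\delta))$ independent copies of $S$ suffice to estimate $\mathbb ES$ within $\eta B$ with probability at least $1-\delta$.*

The following lemma is the list theorem of [3], applied to a fractional partition. We include a proof, which uses adaptive sampling [17] and the sampling identity of [18].

**Lemma 3.** *Let $X$ have any finitely supported joint law, and let $T=\lceil24/\eta\rceil$. From the marginals one can compute, in $(k/\epsilon)^{O(k/\epsilon)}Nd$ operations, a list $\mathcal U$ of $(k/\epsilon)^{O(k/\epsilon)}$ center tuples. With probability at least $9/10$, some $C\in\mathcal U$ has $F(C)\le(1+\eta)OPT$. Each listed center is an average of $T$ possible locations.*

**Proof.** There are finitely many maps $x\mapsto\pi(x)\in\mathbb L$, and for each of them centroids are optimal centers. Hence some map attains $OPT$. For this map put

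$$w_j(s)=\sum_i\Pr[X_i=s,\ \pi_i(X)=j].$$

The weights $w=\sum_jw_j$ are known from the marginals. Every $C$ satisfies

$$F(C)\le G(C):=\sum_j\sum_sw_j(s)\|s-c_j\|^2,$$

and $\min G=OPT$. Let $W_j$, $m_j$ and $O_j$ be the mass, centroid and 1-means cost of $w_j$, so that $\sum_jO_j=OPT$. Indices with $W_j=0$ may be ignored.

Start with a set $A$ containing one location, and let $\Phi=\sum_sw(s)\operatorname{dist}(s,A)^2$. For $64k$ rounds, or until $\Phi=0$, add a location drawn from $D(s)=w(s)\operatorname{dist}(s,A)^2/\Phi$.

Put $d_j=\operatorname{dist}(m_j,A)$, and call $j$ bad if $W_jd_j^2>8O_j$. We have $\Phi\le2OPT+2\sum_jW_jd_j^2$. Hence, while $\Phi>36\,OPT$,

$$\sum_{j\text{ bad}}W_jd_j^2\ge\Phi/2-9\,OPT\ge\Phi/4.$$

For bad $j$, at least half of $w_j$ lies within $\sqrt{2O_j/W_j}<d_j/2$ of $m_j$. These locations are at distance at least $d_j/2$ from $A$, and drawing one makes $j$ good permanently. Such a round therefore removes a bad index with probability at least $1/32$. By Markov's inequality, the final $A$ has $\Phi\le36\,OPT$ with probability at least $1/2$. Assume this holds.

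Let $Q$ be the equal mixture of $D$ and the uniform law on $A$, or just the latter if $\Phi=0$. Put $\xi=\eta/24$. For the analysis, move the mass $w_j(s)$ to the nearest point of $A$ whenever

$$\operatorname{dist}(s,A)^2\le\frac{\xi^2\Phi}{36kW_j}.$$

The total weighted squared movement is at most $\xi^2OPT$. The moved objective $\tilde G$ therefore satisfies $|\sqrt G-\sqrt{\tilde G}|\le\xi\sqrt{OPT}$.

Let $P_j$ be the moved measure $w_j$, normalized to mass one. An unmoved location has $P_j(s)\le w(s)/W_j\le72k\xi^{-2}Q(s)$, and every $a\in A$ has $Q(a)\ge1/(130k)$. Thus $P_j\le\Lambda Q$ with $\Lambda=130k/\xi^2$.

If each $c_j$ is the average of $T$ independent draws from $P_j$, then $\mathbb E\tilde G(C)=(1+1/T)\min\tilde G$. With probability at least $1/2$ we get $\tilde G(C)\le(1+2\xi)\min\tilde G$, and then

$$G(C)\le\big(\sqrt{1+2\xi}\,(1+\xi)+\xi\big)^2OPT\le(1+\eta)OPT.$$

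With all draws taken from $Q$, this event has probability at least $\Lambda^{-kT}/2$. List the outcomes of $\lceil4\Lambda^{kT}\rceil$ such trials, and repeat the whole construction five times. □

## 3. Overview of Our Method

By Lemma 3, it remains to choose a good tuple from a short list.

Fix a candidate $C$ and move every point to its nearest center. The remaining cost is, up to a polynomial factor, the square of the longest gap between centers that the constraints force a point to cross. Being forced across a gap of a given length is a violation event in the sense of Definition 2. This gives a function $Z$, made of $U$ and weighted indicators of violations, that is within a polynomial factor of the cost on every realization. We estimate the cost by importance sampling on the terms of $Z$, in the manner of Karp, Luby and Madras [16].

Our estimates of the violation probabilities are crude. We remove their error with the backtracking walk of Sinclair and Jerrum [15]. One excursion of the walk gives an unbiased estimate, and the crude values affect only its variance and length.

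For the converse, we give an approximation algorithm one spare center. It can use this center either to prevent a violation or to serve a point that leaves its usual location with a known probability. Its choice compares the two probabilities.

## 4. Our Algorithm rMeans

Fix a discrete instance and a candidate $C$. Let $\Delta_1<\dots<\Delta_r$ be the distinct positive distances between centers, and put $\Delta_0=0$. For $t\in[r]$, join two indices when their centers are at distance less than $\Delta_t$. Let $h_t(j)$ be the least index in the component of $j$. Define

$$V_t=\{x:(h_t(\sigma_1),\dots,h_t(\sigma_n))\notin h_t(\mathbb L)\},\qquad Z=U+\sum_{t=1}^r\Delta_t^2\,\mathbf 1_{V_t}.$$

Put $g(x)=\operatorname{cost}(x)/Z(x)$, with $g(x)=1$ when $Z(x)=0$.

For fixed $t$, the variables $Y_i=h_t(\sigma_i)$ are independent. For a string $v$ of length at most $n$, let

$$p(v)=\Pr[X\in V_t\text{ and }Y\text{ begins with }v].$$

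This is the probability of the prefix times a violation probability in which the first coordinates are fixed. The median of repeated calls to a $\rho$-estimator therefore gives, with high probability, a weight $\omega(v)$ with

$$p(v)/\rho\le\omega(v)\le\rho\,p(v). \tag{2}$$

For strings of length $n$, we compute $\omega(v)=p(v)$ exactly with the partition algorithm. Each weight is computed when first needed and then stored.

The strings of positive weight form a tree rooted at the empty string $o$. Add a vertex $\top$ above $o$, and give the edge above each $v$ the weight $\omega(v)$.

**Procedure Walk$(C,t)$**

1. Set $S=0$. If $\omega(o)=0$, return $0$.
2. Start at $o$. Until $\top$ is reached, follow an incident edge chosen with probability proportional to its weight.
3. At each visit to a string $v$ of length $n$, draw $x$ conditioned on $Y=v$ and add $\omega(o)g(x)$ to $S$.
4. Return $S$.

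**Algorithm 1: rMeans**

1. Compute the list $\mathcal U$ of Lemma 3.
2. For each $C\in\mathcal U$, estimate $F(C)$ by median of means from independent copies of
$$S_0+\sum_{t=1}^r\Delta_t^2\cdot\operatorname{Walk}(C,t). \tag{3}$$
Here $S_0=(\mathbb EU)\,g(x)$ for $x$ sampled in proportion to $U$, and $S_0=0$ if $\mathbb EU=0$.
3. Return the candidate with the least estimate.

## 5. Analysis of Our Algorithm rMeans

### 5.1. Analysis for General Constraints

**Lemma 4.** *Every realization satisfies $Z/(2k^2)\le\operatorname{cost}(x)\le2nk^2Z$.*

**Proof.** If $x\in V_t$, every feasible assignment sends some $\tilde x_i$ to another component. Hence $\operatorname{cost}(\tilde x)\ge\Delta_t^2$. Lemma 1 and $r\le\binom k2$ give

$$Z\le(1+4r)\operatorname{cost}(x)\le2k^2\operatorname{cost}(x).$$

For the other bound, let $t$ be the largest index with $x\in V_t$, or $0$ if there is none. If $t=r$, then $\operatorname{cost}(\tilde x)\le n\Delta_t^2$. Otherwise $x\notin V_{t+1}$, so some feasible assignment keeps every point within its component at level $t+1$. These components have diameter at most $k\Delta_t$. In both cases $\operatorname{cost}(\tilde x)\le nk^2\Delta_t^2$, and Lemma 1 finishes the proof. □

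**Lemma 5.** *Assume (2) for all $v$, and put $H=2(n+1)^2\rho^2$. Walk$(C,t)$ takes at most $H$ steps in expectation, and its output satisfies*

$$\mathbb ES=\mathbb E[g\mathbf 1_{V_t}],\qquad \mathbb ES^2\le32n^2k^8\rho^2H^2(\mathbb ES)^2.$$

**Proof.** We may assume $\Pr[V_t]>0$. On a finite connected weighted graph, an excursion from a vertex $a$ visits a vertex $v$ an expected $\deg(v)/\deg(a)$ times, where degrees are weighted. Its expected length is $\sum_v\deg(v)/\deg(a)$; see [19].

Our walk is an excursion from $\top$ without its first step. It visits a string $v$ of length $n$ an expected $p(v)/\omega(o)$ times. Therefore

$$\mathbb ES=\sum_{|v|=n}p(v)\,\mathbb E[g\mid Y=v]=\mathbb E[g\mathbf 1_{V_t}].$$

Apply the length formula to the subtree of $v$ together with the edge above $v$. The expected time to reach the parent of $v$ from $v$ is at most

$$\frac2{\omega(v)}\sum_{u\text{ in the subtree of }v}\omega(u)\le2(n+1)\rho^2,$$

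because the values $p(u)$ sum to $p(v)$ on each level of the subtree. So the expected time to reach $\top$ from any vertex is at most $H$.

Let $\tau$ be the length of the walk. From $\tau^2\le2\sum_{0\le s<\tau}(\tau-s)$ and the Markov property, we get $\mathbb E\tau^2\le2H^2$. By Lemma 4,

$$S\le\rho\Pr[V_t]\cdot2nk^2\tau,\qquad \mathbb ES\ge\Pr[V_t]/(2k^2).$$

The second-moment bound follows. □

**Theorem 1.** *For a discrete instance with a partition algorithm and a $\rho$-estimator, **rMeans** is a $(1+\epsilon)$-approximation. It takes $(k/\epsilon)^{O(k/\epsilon)}\operatorname{poly}(|I|,\rho)$ steps, counting each call to these subroutines as one step. The queries to the estimator have length polynomial in $|I|$ and $k$.*

**Proof.** Regard all weights as drawn in advance. There are at most $|\mathcal U|k^{n+3}$ of them. With $O(n\log k+\log|\mathcal U|)$ repetitions per weight, (2) holds for all of them with probability at least $19/20$. Condition on such weights.

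We have $\mathbb ES_0=\mathbb E[Ug]$, and Lemma 4 gives $\mathbb ES_0^2\le4nk^4(\mathbb ES_0)^2$. By Lemma 5, the variable (3) has mean $\mathbb E[Zg]=F(C)$. By Minkowski's inequality, its second moment is at most $\operatorname{poly}(n,k,\rho)F(C)^2$.

By Lemma 2, $\operatorname{poly}(n,k,\rho,1/\epsilon)$ copies per candidate estimate all values $F(C)$ within a factor $1\pm\eta$, with probability at least $19/20$. If the list is also good, the output has cost at most $(1+\eta)^2OPT/(1-\eta)\le(1+\epsilon)OPT$.

Each step of a walk needs at most $k+1$ weights, so the expected running time has the stated form. Stop after twenty times this bound. The total failure probability is at most $1/10+3/20<1/3$. □

**Corollary 1.** *Fix $k$ and $\epsilon$, and let the points be divided into disjoint color classes $P_1,\dots,P_q$. Discrete instances have a polynomial-time $(1+\epsilon)$-approximation in each of the following cases.*

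*(a) The number $q$ is fixed, and feasibility is any polynomial-time condition on the table of counts $|\pi^{-1}(j)\cap P_a|$.*

*(b) The number $q$ is arbitrary, and every cluster $S$ must satisfy $\alpha_a|S|\le|S\cap P_a|\le\beta_a|S|$ for all $a$, with given rationals $\alpha_a,\beta_a$.*

**Proof.** (a) There are polynomially many tables. A partition algorithm solves a transportation problem for each accepted table. Dynamic programming gives the law of the table of $Y$. Moreover, $Y\in h(\mathbb L)$ exactly when its table arises from an accepted table by merging rows according to $h$. So we can take $\rho=1$.

(b) A partition algorithm enumerates the $k$ cluster sizes and solves a minimum-cost flow problem for each choice. The bounds hold for the empty set and are preserved by disjoint unions. Hence $Y\notin h(\mathbb L)$ exactly when some set $S=\{i:Y_i=j\}$ breaks some bound. This is a union of at most $2kq$ events. Each depends on one pair $(|S|,|S\cap P_a|)$, so dynamic programming computes its probability. The sum of these probabilities is a $2kq$-estimator. □

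### 5.2. Analysis for Quota Constraints

A *quota constraint* consists of disjoint color classes $P_a$ covering the points, and nonnegative integer bounds

$$\ell_{ja}\le|\pi^{-1}(j)\cap P_a|\le u_{ja}.$$

Capacitated, $r$-gather and chromatic clustering are special cases. Here the factor $n$ in Lemma 4 can be removed.

For a nonempty proper subset $G\subset[k]$, let $\Delta_G=\min_{j\in G,\,j'\notin G}\|c_j-c_{j'}\|$. Let $N_{Ga}$ count the points of color $a$ with $\sigma_i\in G$. Put

$$e_{Ga}=\Big(N_{Ga}-\sum_{j\in G}u_{ja}\Big)^++\Big(\sum_{j\in G}\ell_{ja}-N_{Ga}\Big)^+,\qquad Z'=U+\sum_G\Delta_G^2\sum_ae_{Ga}.$$

**Lemma 6.** *For quota constraints, $2^{-k-2}Z'\le\operatorname{cost}(x)\le2kZ'$.*

**Proof.** Every feasible assignment of $\tilde x$ moves at least $\sum_ae_{Ga}$ points between $G$ and its complement. Thus $\Delta_G^2\sum_ae_{Ga}\le\operatorname{cost}(\tilde x)$ for each $G$, and Lemma 1 gives the lower bound.

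For the upper bound, treat each color separately and drop its index. Let $N_j$ points have $\sigma_i=j$. Consider the cheapest flow between centers, with arc costs $\|c_j-c_{j'}\|^2$, that brings every load into $[\ell_j,u_j]$. Call its value $M$.

An integral optimal flow decomposes into cycles and simple unit paths, with at most $N_j$ paths starting at $j$. For each path, move one point directly from its start to its end. By Cauchy–Schwarz, this assignment costs at most $kM$.

By linear programming duality, there is a vector $\lambda$ with $\lambda_j-\lambda_{j'}\le\|c_j-c_{j'}\|^2$ for all $j,j'$ such that

$$\begin{aligned}M&=\sum_j\big(\lambda_j^+(N_j-u_j)+\lambda_j^-(\ell_j-N_j)\big)\\&=\int_0^\infty\sum_{j:\lambda_j>s}(N_j-u_j)\,ds+\int_0^\infty\sum_{j:\lambda_j<-s}(\ell_j-N_j)\,ds.\end{aligned}$$

In each integral, a given nonempty proper set $G$ is the index set for an interval of length at most $\Delta_G^2$. The full index set contributes at most zero, because $\mathbb L$ is nonempty. Hence $M\le\sum_G\Delta_G^2e_G$. Sum over the colors and apply Lemma 1. □

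**Theorem 2.** *Discrete instances with quota constraints have a $(1+\epsilon)$-approximation that uses $(k/\epsilon)^{O(k/\epsilon)}(Nd+n\log^3n)$ exact arithmetic operations and random draws.*

**Proof.** If $\mathbb EZ'=0$, then $F(C)=0$. Otherwise replace (3) by $(\mathbb EZ')\operatorname{cost}(x)/Z'(x)$, with $x$ sampled in proportion to $Z'$. This variable has mean $F(C)$. By Lemma 6, its second moment is at most $k2^{k+3}F(C)^2$. The number of samples required is thus independent of $n$.

The count $N_{Ga}$ is a sum of independent indicators. Multiply their generating polynomials along a balanced binary tree and store the partial products. With fast polynomial multiplication, this takes $O(n\log^3n)$ operations for each $G$, over all colors. It yields every $\mathbb Ee_{Ga}$, and hence $\mathbb EZ'$.

To sample in proportion to $Z'$, choose one of its terms in proportion to its mean. The term $U$ was treated in Section 2. For a term $e_{Ga}$, draw $N_{Ga}$ from its law reweighted by $e_{Ga}$. Split this count down the tree using the stored coefficients. Then draw the locations of color $a$ conditioned on their indicators, and draw the other points unconditionally.

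Finally, $\operatorname{cost}(x)$ is a sum of transportation values, one per color. Center $j$ gives two sinks, with demands $\ell_{ja}$ and $u_{ja}-\ell_{ja}$. A dummy source supplies the slack, at zero cost to sinks of the second kind and prohibitive cost to the others. Brenner's algorithm [20] solves a problem with $m$ sources and $2k$ sinks in $O(mk^2(\log m+k\log k))$ operations. Correctness follows as in Theorem 1. □

### 5.3. Analysis for Two Clusters

For $k=2$ we can compare two candidates without estimating either cost.

**Lemma 7.** *Let $k=2$ and let $\mathbb L$ be symmetric. For candidates $C,C'$, write $f=\operatorname{cost}(x,C)$ and $f'=\operatorname{cost}(x,C')$. Let $\gamma$ be the least possible maximum distance in a matching of $C$ with $C'$. Put $R=U(x,C)+U(x,C')$ if the constant assignments are feasible, and $R=\gamma^2$ otherwise. Then*

$$R\le2(f+f'),\qquad (f-f')^2\le18nR\,(f+f').$$

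**Proof.** For the second inequality it suffices to show $|\sqrt f-\sqrt{f'}|\le3\sqrt{nR}$. By symmetry of $\mathbb L$, we always have $|\sqrt f-\sqrt{f'}|\le\sqrt n\,\gamma$.

Suppose the constant assignments are infeasible. Then every center serves a point, so it lies within $\sqrt f+\sqrt{f'}$ of a center of the other tuple. A bipartite graph with two vertices on each side and no isolated vertex has a perfect matching. Thus $\gamma\le\sqrt f+\sqrt{f'}$, and both claims follow.

Suppose the constant assignments are feasible. Then $R\le f+f'$, and every point is within $\sqrt R$ of both $C$ and $C'$. If two points are more than $2\sqrt R$ apart, they have different nearest centers in each tuple, so $\gamma\le2\sqrt R$. Otherwise, each tuple has a center within $3\sqrt R$ of all the points, so $f,f'\le9nR$. □

**Theorem 3.** *For $k=2$, discrete instances with any symmetric constraint have a $(1+\epsilon)$-approximation that uses $(2/\epsilon)^{O(1/\epsilon)}\operatorname{poly}(|I|)$ steps and calls to a partition algorithm.*

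**Proof.** One call decides whether the constant assignments are feasible. Consider a pair $C,C'\in\mathcal U$. By Lemma 7, $f=f'$ wherever $R=0$. In particular, $F(C)=F(C')$ if $\mathbb ER=0$.

Otherwise, sample $x$ in proportion to $R$ and form $(\mathbb ER)(f-f')/R$. Its mean is $F(C)-F(C')$, and its second moment is at most

$$\mathbb ER\cdot18n\big(F(C)+F(C')\big)\le36n\big(F(C)+F(C')\big)^2.$$

By Lemma 2, we can estimate all these differences within $\eta(F(C)+F(C'))$, with probability at least $9/10$.

Let the apparently cheaper candidate win each comparison, breaking ties arbitrarily. If $C$ beats $C'$, then $F(C)\le\frac{1+\eta}{1-\eta}F(C')$. Return a candidate with the most wins. In a tournament, such a vertex reaches every other vertex in at most two steps. Lemma 3 and (1) complete the proof. □

### 5.4. Analysis for Log-Concave Points

Now let each $X_i$ be log-concave, for example Gaussian or uniform on a convex body. The points may be dependent. We use three standard facts [21]:

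- Linear images of log-concave laws are log-concave.
- A log-concave law on the line with variance $\lambda>0$ has density at most $\lambda^{-1/2}$.
- A log-concave vector $Y$ satisfies $\mathbb E\|Y\|^4=O((\mathbb E\|Y\|^2)^2)$, with an absolute constant.

**Lemma 8.** *For every $\mathbb L$ and $C$, we have $\mathbb E[\operatorname{cost}(X,C)^2]\le\kappa F(C)^2$, where $\kappa=O(k^6)$.*

**Proof.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the covariance eigenvalues of $X_i$, and put $u=\mathbb E\operatorname{dist}(X_i,C)^2$. The centers lie in an affine subspace of dimension at most $k-1$, so $u\ge\sum_{s\ge k}\lambda_s$.

Project onto a top eigenvector. By the density bound, with probability at least $1/2$ the projected point is at distance at least $\sqrt{\lambda_1}/(4k)$ from all projected centers. So $u\ge\lambda_1/(32k^2)$, and therefore $\sum_s\lambda_s\le32k^3u$.

Put $B=\sum_i\|X_i-\mathbb EX_i\|^2$. Summing over $i$ gives $\mathbb EB\le32k^3F(C)$. The fourth-moment bound and Minkowski's inequality give $\mathbb EB^2=O((\mathbb EB)^2)$. By the Lipschitz property in Lemma 1,

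$$\operatorname{cost}(X)\le2\operatorname{cost}(\mathbb EX)+2B,\qquad \operatorname{cost}(\mathbb EX)\le2F(C)+2\mathbb EB.$$

The claim follows. □

**Theorem 4.** *Suppose every $X_i$ is log-concave and independent samples of the whole vector $X$ are available. For every constraint, there is a $(1+\epsilon)$-approximation that uses $m=\operatorname{poly}(k/\epsilon)\log(2n)$ samples, $(k/\epsilon)^{O(k/\epsilon)}m$ calls to a partition algorithm, and $(k/\epsilon)^{O(k/\epsilon)}mnd$ further arithmetic operations.*

**Proof.** Let $\hat F$ be the average cost over $m$ samples. Apply Lemma 3 to the empirical law, and return the listed tuple $\hat C$ that minimizes $\hat F$. With probability at least $9/10$, we have $\hat F(\hat C)\le(1+\eta)\min\hat F$.

We use a sample compression argument. Every listed tuple is determined by a sequence of $q=kT$ pairs, each naming a sample and a point. Fix such a sequence. Its tuple $C$ is independent of some $m-q$ of the samples.

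Apply the Chernoff method with $e^{-s}\le1-s+s^2/2$ for $s\ge0$. By Lemma 8, the average cost on these samples is below $(1-\eta)F(C)$ with probability at most $\exp(-(m-q)\eta^2/(2\kappa))$.

There are $(mn)^q$ sequences. Take $m$ to be a large constant times $\kappa q\eta^{-2}\log(n\kappa q/\eta)$. Then $q/m\le\eta$, and with probability at least $9/10$ all these tuples satisfy $\hat F(C)\ge(1-\eta)^2F(C)$.

Fix $C^*$ with $F(C^*)\le(1+\eta)OPT$. It exists even when $OPT=0$, since then $\mathbb EB=0$ and the instance is deterministic. By Chebyshev's inequality, $\hat F(C^*)\le(1+\eta)F(C^*)$ with probability at least $9/10$. Combine the three events with (1). □

## 6. Limits of Approximation

A *rule* is a finite family of finite sets of point indices that contains the empty set. Rules $\mathcal I_1,\dots,\mathcal I_k\subseteq2^{[n]}$ define the cluster-wise constraint

$$\mathbb L=\{\pi:\pi^{-1}(j)\in\mathcal I_j\text{ for all }j\}.$$

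The *free rule* is $2^{[n]}$, and it is described by $n$. A set *splits* among $q$ rules if it is a disjoint union of one member of each. Given independent rational inclusion probabilities for a random set $S\subseteq[n]$, the *overload probability* is the probability that $S$ does not split.

**Theorem 5** (All or nothing). *Let a class of rules contain all free rules and have a polynomial-time partition algorithm for every fixed $k$. For discrete instances over this class, and for randomized polynomial-time algorithms, the following are equivalent.*

*(i) For every fixed $k$ and $\epsilon$, there is a $(1+\epsilon)$-approximation in arbitrary dimension.*

*(ii) For every fixed $k$, there is a $\operatorname{poly}(|I|)$-approximation on the line.*

*(iii) For every fixed $q$, overload probabilities of $q$ rules can be estimated within a polynomial factor.*

**Proof.** Clearly (i) implies (ii).

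Assume (iii). We have $Y\notin h(\mathbb L)$ exactly when, for some $j\in h([k])$, the set $\{i:Y_i=j\}$ does not split among the rules indexed by $h^{-1}(j)$. The sum of these overload probabilities is within a factor $k$ of the violation probability. Theorem 1 gives (i).

Assume (ii), and let $p$ be the overload probability of $S$ for rules $\mathcal I_1,\dots,\mathcal I_q$. For $0<\theta\le1/2$, construct the following points on the line:

- For $i\le n$, the point $X_i$ is at $0$ if $i\in S$, and otherwise at $1$.
- The point $X_{n+1}$ is at $1$.
- The point $X_{n+2}$ is at $2$ with probability $\theta$, and otherwise at $1$.

Use the $q$ given rules and two free rules on $[n+2]$. The last two points can join only the free clusters.

Placing the first $q$ centers at $0$ and the free centers at $1$ and $2$ costs at most $np$. Placing the free centers at $0$ and $1$ costs at most $\theta$. Hence $OPT\le\min(np,\theta)$.

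Call a solution *far* if some free center is at least $3/2$, and *near* otherwise. A near solution costs at least $\theta/4$, because of $X_{n+2}$.

A far solution costs at least $p/4$. Indeed, if the other free center is at most $1/2$, then $X_{n+1}$ always pays at least $1/4$. Otherwise both free centers exceed $1/2$. When $S$ does not split, either a point at $0$ joins a free cluster, or some cluster contains points at both $0$ and $1$. Each case costs at least $1/4$.

For a solution of ratio at most $\rho$, we conclude:

$$\text{near}\ \Longrightarrow\ p\ge\frac{\theta}{4\rho n},\qquad\qquad\text{far}\ \Longrightarrow\ p\le4\rho\theta. \tag{4}$$

Run the algorithm repeatedly and take the majority type. If one conclusion in (4) is false, each run has the other type with probability at least $2/3$. So (4) holds for the majority type with high probability.

Do this for $\theta=2^{-1},\dots,2^{-L}$, and let $\rho$ bound the ratio on all these instances. If $p>0$, then $p\ge2^{-b}$, where $b$ is the total length of the inclusion probabilities. Since $\rho$ is polynomial in $L$ and the input length, a polynomially bounded $L$ satisfies $4\rho2^{-L}<2^{-b}$.

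If all answers are far, then $p=0$. Otherwise, the largest $\theta$ with answer near satisfies $\theta/(4\rho n)\le p\le8\rho\theta$. This proves (iii). □

The next theorem shows that a partition algorithm alone is not enough. In parts (b) and (c), the deterministic problem and the fixed-partition problem of [1] both have approximation schemes by [3].

**Theorem 6.** *The following hold for discrete instances on the line, with symmetric constraints that have polynomial-time partition algorithms.*

*(a) For $k=2$ and a suitable family of constraints, it is NP-hard to decide whether $OPT>0$.*

*(b) For $k=3$ and a suitable family of constraints, there is no polynomial-time $\operatorname{poly}(|I|)$-approximation unless NP ⊆ BPP.*

*(c) The conclusion of (b) holds for $k=4$ when the only constraint is a common capacity on the total demand of each cluster, with integer demands and capacity written in unary.*

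**Proof.** (a) Take a 3-CNF formula with $r$ variables and no repeated clauses. Use a point $A$ at $0$, a point $B$ at $1$, and one uniform point on $\{0,1\}$ for each variable. Call an assignment *falsifying* if it separates $A$ from $B$ and, for some clause, puts the positive variables with $A$ and the negated variables with $B$.

Let the falsifying assignments be the feasible ones. A partition algorithm enumerates the clause and the clusters of $A$ and $B$, and sends all other points to their nearest centers.

Zero cost requires the centers $0$ and $1$, and requires every truth assignment to falsify a clause. These conditions are also sufficient. Since the optimum is attained, $OPT>0$ exactly when the formula is satisfiable.

(b) Add a point $A'$ at $0$, and a point that is at $2$ with probability $4^{-r}$ and otherwise at $1$. An assignment to three clusters is feasible if it is falsifying or if $A'$ is alone in its cluster. Enumeration again gives a partition algorithm.

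If the formula is unsatisfiable, the centers $\{0,1,2\}$ cost zero and no other centers do. An approximation algorithm must then return them with probability at least $2/3$. If the formula is satisfiable, these centers cost at least $2^{-r}$, whereas $(0,0,1)$ costs $4^{-r}$. For large $r$, an algorithm with polynomial ratio returns $\{0,1,2\}$ with probability at most $1/3$. It therefore decides satisfiability.

(c) Dynamic programming over the four loads gives a partition algorithm. We reduce from Independent Set on a graph with vertex set $[r]$. Put

$$a_v=2rv^2+v,\qquad M=1+\sum_va_v,\qquad b_v=M+a_v,\qquad W=\sum_vb_v.$$

Every vertex set $S$ has $|S|=\lfloor b(S)/M\rfloor$, where $b(S)=\sum_{v\in S}b_v$. For $u\ne v$, the sum $a_u+a_v$ determines $u+v$ and $u^2+v^2$. Hence $\{u,v\}$ is the only set of weight $b_u+b_v$. It suffices to decide, for each $t\in[W]$, whether some independent set has weight exactly $t$.

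At $0$, place deterministic points with demand $3W-b_u-b_v$ for each edge $uv$, and one with demand $3W-1$. Call these points *large*, and let $D$ be their total demand. Set the capacity to $K=3(D+W)$. Also place at $0$ two *ballast* points, with demands $K-3W$ and $K-(D+t-3W)$. Each ballast demand exceeds $K/2$.

Put $\delta=2^{-3r}$. Vertex $v$ becomes a point of demand $b_v$, located at $0$ with probability $\delta^{b_v}$ and otherwise at $1$. Let $S$ be the set of vertices at $0$. Let $p$ be the probability that the points at $0$ do not fit into two clusters.

The ballast points must be separated. So the points at $0$ fit exactly when some of the non-ballast ones have total demand in $[3W+b(S)-t,\ 3W]$. There are three cases.

- If $b(S)<t$, they fit, using the point of demand $3W-1$.
- If $b(S)>t$, they do not fit.
- If $b(S)=t$, a subset of demand exactly $3W$ is needed. Large demands are at least $2W$, so the subset contains exactly one large point. It cannot be the point of demand $3W-1$, since every $b_v>1$. So the subset exists exactly when $S$ contains an edge.

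Put $\theta=2^{-r}\delta^t$. If some independent set has weight $t$, every $S$ containing it fails to fit, so $p\ge\delta^t=2^r\theta$. Otherwise

$$p=\Pr[b(S)>t]\le2^r\delta^{t+1}=2^{-r}\theta.$$

Add two points of demand one. The first is at $1$. The second is at $2$ with probability $\theta$ and otherwise at $1$. Let $n$ be the total number of points. All non-ballast points fit in one cluster. Hence the centers $(0,0,1,2)$ cost at most $np$, and the centers $(0,0,0,1)$ cost at most $\theta$.

Call a solution far if some center is at least $3/2$, and near otherwise. A near solution costs at least $\theta/4$. A far solution with no center in $(1/2,3/2)$ costs at least $1/4$. Any other far solution has at most two centers in $(-\infty,1/2]$, so it costs at least $p/4$. Thus (4) holds.

The instance has length polynomial in $r$, so $4\rho n<2^r$ for large $r$ and polynomial $\rho$. By (4), a $\rho$-approximate solution is near exactly when an independent set of weight $t$ exists. Majority votes for the polynomially many values of $t$ complete the reduction. □

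## 7. Conclusions

We studied uncertain constrained $k$-means when the assignment is made after the points are observed. Candidate lists carry over from the deterministic problem, and the difficulty lies in choosing among the candidates. For discrete instances and the classes of cluster-wise rules in Theorem 5, approximation schemes exist exactly when overload probabilities can be estimated within a polynomial factor. Capacities fall on both sides: unit demands admit a scheme with a nearly linear operation count, while unary demands admit no polynomial ratio unless NP ⊆ BPP.

Our equivalence does not cover constraints that couple different clusters, or classes without free rules. For these, Theorem 1 gives only a sufficient condition. It also remains open which multimodal, dependent distributions admit approximation schemes when $k\ge3$.

## References

1. Lu, J.; Tang, J.; Xing, B.; Tang, X. Stochastic approximate algorithms for uncertain constrained *k*-means problem. *Mathematics* **2022**, *10*, 144.
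2. Ding, H.; Xu, J. A unified framework for clustering constrained data without locality property. In Proceedings of SODA, 2015; pp. 1471–1490.
3. Bhattacharya, A.; Jaiswal, R.; Kumar, A. Faster algorithms for the constrained *k*-means problem. *Theory Comput. Syst.* **2018**, *62*, 93–115.
4. Feng, Q.; Hu, J.; Huang, N.; Wang, J. Improved PTAS for the constrained *k*-means problem. *J. Comb. Optim.* **2019**, *37*, 1091–1110.
5. Bhore, S.; Gadekar, A.; Inamdar, T. Clustering under constraints: Efficient parameterized approximation schemes. arXiv:2504.06980, 2025.
6. Cohen-Addad, V.; Karthik C. S.; Saulpic, D.; Schwiegelshohn, C. Near-optimal bounds for parameterized Euclidean *k*-means. arXiv:2603.28268, 2026.
7. Karthik C. S.; Minzer, D. Almost optimal lower bounds under Almost ETH for approximating Euclidean *k*-means. arXiv:2611.14892, 2026.
8. Cormode, G.; McGregor, A. Approximation algorithms for clustering uncertain data. In Proceedings of PODS, 2008.
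9. Huang, L.; Li, J. Stochastic *k*-center and *j*-flat-center problems. In Proceedings of SODA, 2017.
10. Gelten, J. A linear-time approximation scheme for probabilistic *k*-center in high dimensions. arXiv:2612.32983, 2026.
11. Huang, L.; Li, J. Approximating the expected values for combinatorial optimization problems over stochastic points. In Proceedings of ICALP, 2015.
12. Shmoys, D.B.; Swamy, C. An approximation scheme for stochastic linear programming and its application to stochastic integer programs. *J. ACM* **2006**, *53*, 978–1012.
13. Charikar, M.; Chekuri, C.; Pál, M. Sampling bounds for stochastic optimization. In Proceedings of APPROX-RANDOM, 2005.
14. Portales, L.; Pauwels, E.; Cazelles, E. Sample complexity of optimal transport barycenters with discrete support. arXiv:2505.21274, 2025.
15. Sinclair, A.; Jerrum, M. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inf. Comput.* **1989**, *82*, 93–133.
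16. Karp, R.M.; Luby, M.; Madras, N. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms* **1989**, *10*, 429–448.
17. Aggarwal, A.; Deshpande, A.; Kannan, R. Adaptive sampling for *k*-means clustering. In Proceedings of APPROX-RANDOM, 2009.
18. Inaba, M.; Katoh, N.; Imai, H. Applications of weighted Voronoi diagrams and randomization to variance-based *k*-clustering. In Proceedings of SoCG, 1994.
19. Levin, D.A.; Peres, Y. *Markov Chains and Mixing Times*, 2nd ed.; American Mathematical Society, 2017.
20. Brenner, U. A faster polynomial algorithm for the unbalanced Hitchcock transportation problem. *Oper. Res. Lett.* **2008**, *36*, 408–413.
21. Lovász, L.; Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms* **2007**, *30*, 307–358.
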